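# Dropping Layers at Random Improves the Convergence Rate of SGD under Layerwise Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbiased gradient sparsification makes each iteration cheaper, and at best it is expected to preserve the number of iterations. JOINTSPAR (Liu & Mozafari, 2022), which drops the gradients of randomly chosen layers, was proposed with such a guarantee for objectives that are smooth in each layer. In this paper, we ask whether dropping layers can also reduce the number of iterations, and we show that it can. For nonconvex objectives that are smooth in each layer separately, the worst-case rate of uncompressed SGD with the best constant step size is $\Theta(\sqrt{\log T/T})$, and $\Theta(\log T/T)$ with exact gradients. JOINTSPAR achieves $O(1/\sqrt T)$ and $O(1/T)$ as soon as every layer is dropped with probability at least some fixed $\delta>0$. These bounds need no Lipschitz constant across layers and do not depend on the number of parameters. The main tool is that the gradient of such an objective almost commutes with martingale transforms.

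## 1. Introduction

In data-parallel training, $M$ machines minimize a loss $f$ by averaging their stochastic gradients. JOINTSPAR (Liu & Mozafari, 2022) splits the parameters into $D$ blocks, typically layers. Each machine keeps each block with some probability, computes only the kept blocks of its gradient, and rescales them to remain unbiased. A bandit method learns the probabilities.

**Existing Approaches.** The usual analysis of unbiased sparsification treats the random mask as additional variance, so sparsification can only worsen the bound on the number of iterations (Wangni et al., 2018). Liu and Mozafari follow this route. They assume that $f$ is $S_d$-smooth with respect to block $d$, and their proof uses

$$f(x+h)\le f(x)+\langle\nabla f(x),h\rangle+\sum_d \tfrac{S_d}{2}|h_d|^2. \tag{1}$$

Under the standard meaning of block smoothness (Nesterov, 2012), Inequality 1 holds when $h$ changes a single block. It can fail when several blocks move, even after multiplying the $S_d$ by any fixed constant. This leaves open what JOINTSPAR and its uncompressed baseline achieve when only the smoothness of each layer is controlled.

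*Table 1.* Worst-case average squared gradient norm after $T$ iterations under layerwise smoothness, with a tuned constant step size.

| Method | Exact gradients | Stochastic gradients |
|---|---|---|
| Uncompressed SGD | $\Theta(\log T/T)$ | $\Theta(\sqrt{\log T/T})$ |
| JOINTSPAR | $O(1/T)$ | $O(1/\sqrt T)$ |

**Our Approach.** We show that the two methods have different rates, and that the compressed one is faster (Table 1). Consider an objective equal to $\lambda z_1z_2$ near the origin. Layerwise smoothness allows $\lambda$ to be of order $\log T$ on a region large enough to contain the iterates. SGD can stay on the diagonal $z_1=z_2$ and pay for the curvature $\lambda$ at every step. However, the curvature along $(1,-1)$ is $-\lambda$, and dropping one block moves the iterate in that direction.

The difficulty is to exploit this without a quadratic model of $f$. With exact gradients, a new potential function suffices. With stochastic gradients, we rebuild the entire noise from the mask noise by martingale transforms, and show that $\nabla f$ almost commutes with these transforms.

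Our contributions are as follows:

- We determine the exact order of the worst-case rate of constant-step SGD under layerwise smoothness. With exact gradients, every constant step size fails to converge on some instance (Theorem 1).
- We prove that JOINTSPAR with exact or large batch gradients attains $O(1/T)$, with a step size independent of $T$ (Theorem 2).
- We prove that JOINTSPAR attains $O(1/\sqrt{MT})$ at any batch size, with heterogeneous machines and adaptively chosen probabilities (Theorem 3).

## 2. Related Work

**Block Updates.** Updating one random block per iteration gives the classical rates under block smoothness alone, because Inequality 1 then holds (Nesterov, 2012). For convex functions, block smoothness also implies joint smoothness. Analyses of simultaneous nonconvex updates assume more, such as a global Lipschitz constant (Razaviyayn et al., 2014) or constants for all pairs of blocks (Ubl & Hale, 2022).

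The closest work in spirit is Drop-Muon (Gruntkowska et al., 2025), which shows that updating fewer layers can lower the total compute cost. It assumes a descent inequality for every set of layers updated together, and its rates have the same order in $T$ as full updates. We know of no earlier proof of the classical rates for independent masks from single-block constants alone.

**Noise and Negative Curvature.** Noise is known to help SGD escape saddle points when it has a component along directions of negative curvature (Ge et al., 2015; Daneshmand et al., 2018), and such guarantees extend to compressed SGD (Avdiukhin & Yaroslavtsev, 2021). Those results assume Lipschitz gradients and Hessians and concern second-order stationarity. Here neither is assumed, and the noise improves the first-order rate.

**Analytic Tools.** It is classical that a bounded Laplacian places the gradient in the Zygmund class, with a possible logarithmic failure of Lipschitz continuity (Zygmund, 1945; Stein, 1970). Lemma 1 and our hard function adapt these facts, and the approximate linearity in Lemma 1 is that of quasi-linear maps (Kalton & Peck, 1979). Lemma 2 is an analogue of the $u\log|u|$ commutator estimate of Rochberg & Weiss (1983). Its proof uses the zigzag martingales of Burkholder (1984).

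## 3. Sparsification under Layerwise Smoothness

Let $x\in\mathbb R^n$ consist of $D$ blocks. We write $h_{[d]}$ for $h$ with all blocks except $d$ set to zero, and $|\cdot|$ for the Euclidean norm. With local gradients $g_t^m$ and step size $\alpha$, JOINTSPAR performs

$$x_{t+1}=x_t-\frac{\alpha}{M}\sum_{m=1}^M Q(g_t^m),\qquad Q(g_t^m)=\sum_{d=1}^D\frac{Z^m_{t,d}}{p^m_{t,d}}\,g^m_{t,[d]}.$$

Given the past, the $Z^m_{t,d}\sim\mathrm{Bernoulli}(p^m_{t,d})$ are independent of each other and of the current gradients. Uncompressed SGD is the case $p\equiv1$. We measure convergence by

$$\mathcal E_T=\frac1T\sum_{t=1}^T\mathbb E|\nabla f(x_t)|^2.$$

**Assumption 1.**

1. The function $f\in C^1(\mathbb R^n)$ has a finite infimum $f^*$, and $|\nabla_d f(x+h_{[d]})-\nabla_d f(x)|\le S_d|h_{[d]}|$ for all $x,h,d$.
2. Given the past, $g_t^1,\dots,g_t^M$ are independent and their average has mean $\nabla f(x_t)$.
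3. We have $|g^m_{t,[d]}|\le L$ and $|\nabla_d f(x)|\le L$ for all $t,m,d,x$.

Let $S=\sum_dS_d$ and $\Delta=f(x_1)-f^*$. The letter $C$ denotes absolute constants. All proofs are in the appendix.

We begin with the baseline. Let $\mathcal C$ be the class of instances satisfying Assumption 1 with $D=2$, $M=1$, $S_1=S_2=L=1$ and $\Delta\le1$.

**Theorem 1.** *As $T\to\infty$, uncompressed SGD satisfies*

$$\inf_{\alpha>0}\ \sup_{\mathcal C}\ \mathcal E_T=\Theta\Big(\sqrt{\tfrac{\log T}{T}}\Big).$$

*On the instances with exact gradients, the same quantity is $\Theta(\log T/T)$. Moreover, for every $\alpha$ there is such an instance on which $|\nabla f(x_t)|$ is a positive constant for all $t$.*

The lower bounds use only two scalar parameters. They show that the step leading to Inequality 1 cannot be repaired by any argument that also covers $p\equiv1$.

From now on, the probabilities may be any functions of the past that satisfy

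$$0<p_{min}\le p^m_{t,d}\le1-\delta<1. \tag{2}$$

Uniform sampling with a sparsity budget of $s<D$ blocks satisfies this condition. So does the bandit method of JOINTSPAR once the cap $1-\delta$ is added to its projection step.

### 3.1. Approximate Linearity of the Gradient

Although $\nabla f$ need not be Lipschitz, its departure from linearity is controlled. For a base point $x$, define

$$\Omega(h)=\nabla f(x+h)-\nabla f(x),\qquad q(h)=f(x+h)-f(x)-\langle\nabla f(x),h\rangle .$$

**Lemma 1.** *Under Assumption 1(1), there is $\kappa$ with $S\le\kappa\le CS$ such that, at every base point:*

- *(a) $|\nabla f(x)|^2\le2S(f(x)-f^*)$ and $f(x+h)-f^*\le2(f(x)-f^*)+S|h|^2$.*
- *(b) $|\mathbb E\,\Omega(X)-\Omega(\mathbb EX)|\le\kappa(\mathbb E|X-\mathbb EX|^2)^{1/2}$ for square-integrable $X$.*
- *(c) $|\Omega(\sum_{i=1}^k\epsilon_ih_i)-\sum_{i=1}^k\epsilon_i\Omega(h_i)|\le k\kappa\sum_i|h_i|$ for any signs $\epsilon_i$.*
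- *(d) $|q(h)-\frac12\langle\Omega(h),h\rangle|\le\kappa|h|^2$.*
- *(e) If Assumption 1(3) also holds, then $|\Omega(h)|\le j\kappa|h|+2^{1-j}L\sqrt D$ for every integer $j\ge0$.*

### 3.2. Convergence with Large Batches

A step that changes several blocks can increase $f$. We show that the potential $f-\frac\alpha4|\nabla f|^2$ still decreases in expectation, up to the sampling error. The variance that the masks create in the next gradient enters this potential with a favorable sign.

**Theorem 2.** *Suppose that Assumption 1(1)–(2) and Condition 2 hold, and that $\frac1M\sum_m\mathbb E[|g^m_t-\nabla f(x_t)|^2\mid\text{past}]\le\sigma^2$. Let $A=MD/\delta$. For $\alpha\le p_{min}^2/(18\kappa A^2)$, JOINTSPAR achieves*

$$\mathcal E_T\le\frac{6A\Delta}{\alpha T}+3A\sigma^2 .$$

This gives $O(1/T)$ with exact gradients. It gives the same rate when the machines draw batches of size $T$ from a common distribution with bounded gradient variance.

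### 3.3. Convergence with Any Batch Size

At a fixed batch size, the last term in Theorem 2 does not vanish, and we must follow the effect of each mask over many iterations.

Write $\|X\|=(\mathbb E|X|^2)^{1/2}$. Given a filtration $\mathcal G_0\subset\dots\subset\mathcal G_\ell$, a *transform* is an operator

$$\mathsf OX=\sum_{i=1}^\ell c_i\big(\mathbb E[X|\mathcal G_i]-\mathbb E[X|\mathcal G_{i-1}]\big),$$

where each multiplier $c_i\in\{-1,0,1\}$ is $\mathcal G_{i-1}$-measurable. Every transform satisfies $\|\mathsf OX\|\le\|X\|$.

**Lemma 2.** *Under Assumption 1(1), let the base point be bounded and $\mathcal G_0$-measurable. For every transform $\mathsf O$ and every bounded $\mathcal G_\ell$-measurable $X$,*

$$\|\mathsf O\,\Omega(X)-\Omega(\mathsf OX)\|\le CD^2\kappa\|X\|.$$

Hence a transform of a run of JOINTSPAR is approximately another run of a gradient method, driven by the transformed noise. We use this twice.

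First, we keep only the mask noise. It can be revealed one block at a time, so layerwise smoothness applies. This shows that, over short windows, the masks account for only a small part of the gradient.

Second, we turn the mask noise back into the full noise. This bounds the loss caused by the full noise in terms of that small part, and yields our main result.

**Theorem 3.** *Under Assumption 1 and Condition 2, there is $K\le(2D/\delta)^C$ such that, for $\alpha\le1/(KMS)$, JOINTSPAR achieves*

$$\mathcal E_T\le\frac{C(\Delta+L^2/S)}{\alpha T}+\frac{KSL^2\alpha}{Mp_{min}} .$$

*In particular, for sufficiently large $T$, a step size of order $1/\sqrt T$ gives*

$$\mathcal E_T\le CL\sqrt{\frac{K(S\Delta+L^2)}{Mp_{min}T}} .$$

Together with Theorem 1, this shows that on $\mathcal C$, keeping each layer with probability $0.99$ gives a strictly better worst-case order of convergence than always keeping it.

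## 4. Conclusion

Under layerwise smoothness, uncompressed SGD loses a logarithmic factor, and independent layer dropping removes it. Thus JOINTSPAR has the $1/\sqrt T$ rate claimed for it without needing Inequality 1, while its baseline does not.

The comparison is a worst-case one between constant step sizes, and it is asymptotic in $T$. Our constants are unoptimized polynomials in $D/\delta$, and we do not claim a practical speedup. The sharp dependence on $D$ and $\delta$, and the corresponding question for JOINTSPAR-LARS, remain open.

## A. Proof of Lemma 1

**Part (a).** A gradient step of size $1/S_d$ in block $d$ gives $|\nabla_df|^2\le2S_d(f-f^*)$. Summing over $d$ proves the first claim. It follows that $\sqrt{f-f^*}$ is $\sqrt{S/2}$-Lipschitz, which proves the second. In particular, $f$ grows at most quadratically and $\nabla f$ at most linearly.

**Second differences.** We show that, at every base point,

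$$|\Omega(h)+\Omega(-h)|\le \kappa_0|h|,\qquad S\le\kappa_0\le CS. \tag{3}$$

Fix $h$ and a unit vector $u$. Let $F$ be the restriction of $f(x+\cdot)$ to the span of all $h_{[d]}$ and $u_{[d]}$. This space has an orthonormal basis of single-block vectors, with at most two from each block. Therefore the distributional Laplacian of $F$ is a function $b$ with $|b|\le2S$.

Let $\mathsf H_r$ be the heat semigroup on this space, and set

$$w(r)=\partial_u\mathsf H_rF(h)+\partial_u\mathsf H_rF(-h)-2\partial_u\mathsf H_rF(0).$$

Then $w(0+)=\langle u,\Omega(h)+\Omega(-h)\rangle$. By quadratic growth, the third derivatives of $\mathsf H_rF$ are $O(r^{-1/2})$ on bounded sets as $r\to\infty$, so $w(\infty)=0$.

The derivative $w'(r)$ is the same expression with $b$ in place of $F$. For every unit vector $v$, the operator $\partial_v\mathsf H_r$ has norm at most $Cr^{-1/2}$ on $L^\infty$, in any dimension. Using this once, or three times through $\mathsf H_r=\mathsf H_{r/3}^3$, gives

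$$|w'(r)|\le CS\min\{r^{-1/2},\,|h|^2r^{-3/2}\}.$$

Integration over $r$ proves (3). Set $\kappa=2\kappa_0$.

**Part (b).** Let $X_k$ and $X_k'$ be independent averages of $2^k$ independent copies of $X$. Applying (3) at their midpoint gives

$$|\mathbb E\Omega(X_k)-\mathbb E\Omega(X_{k+1})|\le\tfrac{\kappa_0}4\mathbb E|X_k-X_k'|\le\tfrac{\sqrt2\kappa_0}4\,2^{-k/2}\|X-\mathbb EX\|.$$

By continuity and linear growth, $\mathbb E\Omega(X_k)\to\Omega(\mathbb EX)$. Summing over $k\ge0$ proves the claim.

**Part (c).** Use (3) to compare both $\Omega(h+h')$ and $\Omega(h)+\Omega(h')$ with $2\Omega(\frac{h+h'}2)$. They differ from each other by at most $\kappa_0(|h|+|h'|)$. Induct on $k$, and use (3) once more for the signs.

**Part (d).** Apply (b) to the variable that equals $h$ with probability $\lambda$ and $0$ otherwise. This gives $|\Omega(\lambda h)-\lambda\Omega(h)|\le\kappa|h|$. Now use $q(h)=\int_0^1\langle\Omega(\lambda h),h\rangle\,d\lambda$.

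**Part (e).** Applying (3) at $x+h$ gives $|\Omega(h)|\le\frac12|\Omega(2h)|+\frac{\kappa_0}2|h|$. Iterate $j$ times and use $|\Omega|\le2L\sqrt D$. ∎

## B. Proof of Theorem 1

**Upper bounds.** Integrating Lemma 1(e) with $j=\lceil\log_2T\rceil$ along each step and summing gives

$$\mathcal E_T\le\frac1{\alpha T}+\frac{j\kappa\alpha}{2T}\sum_{t=1}^T\mathbb E|g_t|^2+\frac4T .$$

In general, use $|g_t|^2\le2$ and $\alpha=(jT)^{-1/2}$. With exact gradients, take $\alpha=1/(j\kappa)$ and absorb the sum into the left side.

**The hard function.** Let $\chi$ be a smooth function on $\mathbb R^2$ that equals $1$ for $|z|\le\frac12$ and $0$ for $|z|\ge1$. Let $\psi(z)=z_1z_2\chi(z)$. Fix $c>0$ such that $c|\psi|\le\frac14$, $c|\partial_i\psi|\le\frac14$ and $c|\partial_i^2\psi|\le1$ for $i=1,2$. For $\lambda>0$, define

$$f_\lambda(z)=\frac\lambda J\sum_{j=0}^{J-1}4^{-j}\psi(2^jz),\qquad J=\lceil\lambda/c\rceil .$$

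Then $|f_\lambda|\le\frac13$ and $|\partial_if_\lambda|\le\frac12$. The derivative $\partial_i^2$ of the $j$-th term vanishes outside the annulus $2^{-j-1}<|z|<2^{-j}$. These annuli are disjoint, so $|\partial_i^2f_\lambda|\le1$. Finally,

$$f_\lambda(z)=\lambda z_1z_2\quad\text{for } |z|\le r_\lambda:=2^{-J},\qquad\text{and}\qquad r_\lambda\ge2^{-1-\lambda/c}.$$

Take $\lambda=2/\alpha$ and $x_1=(r_\lambda/2,r_\lambda/2)$. With exact gradients, $x_{t+1}=-x_t$ and $|\nabla f(x_t)|^2=\lambda^2r_\lambda^2/2$ for all $t$. This proves the last claim of the theorem.

**Lower bound with exact gradients.** Let $T$ be large and $\lambda_T=\frac c{10}\log_2T$.

- If $\alpha\ge2\pi$, take $f(z)=a\sin z_1$ with $a=\frac{2\pi}\alpha\lfloor\frac\alpha{2\pi}\rfloor\in[\frac12,1]$, and start at $0$. Every step is a multiple of the period, so $\mathcal E_T\ge\frac14$.
- If $1/\lambda_T\le\alpha\le2\pi$, the cycle above has $\lambda\ge1/\pi$ and $r_\lambda\ge T^{-1/5}/2$. Hence $\mathcal E_T\ge T^{-2/5}/C$.
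- For any $\alpha$, let $\epsilon^2=1/(1+\alpha T)$. Take the Huber function of $z_1$ with curvature $1$ and maximal slope $\epsilon$, and start at $z_1=\epsilon(1+\alpha T)$. Then $\Delta\le1$ and $\mathcal E_T=1/(1+\alpha T)$.

For $\alpha\le1/\lambda_T$, the last instance gives $\mathcal E_T\ge\log T/(CT)$. This settles the exact case.

**Lower bound with stochastic gradients.** The instances above already give the claim unless $(T\log T)^{-1/2}\le\alpha\le1/\lambda_T$. In this range, take $f_\lambda$ with $\lambda=\lambda_T$ and start at $0$. Add to the gradient the noise $\sigma\epsilon_t(1,1)$, where the $\epsilon_t$ are independent uniform signs and $\sigma^2=\min\{\frac14,T^{-1/3}/\alpha\}$.

Define $u_1=0$ and $u_{t+1}=(1-\alpha\lambda)u_t-\alpha\sigma\epsilon_t$. Then $x_t=(u_t,u_t)$ until $|u_t|$ first exceeds $r_\lambda/2\ge T^{-1/10}/4$. We always have $\lambda|u_t|\le\sigma$, and

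$$\mathbb Eu_t^2=\alpha^2\sigma^2\sum_{i=0}^{t-2}(1-\alpha\lambda)^{2i}\le\frac{\alpha\sigma^2}\lambda\le T^{-1/3}.$$

Since $u_t$ is a weighted sum of independent signs, Hoeffding's inequality bounds the probability of an exit by time $T$ by $2T\exp(-T^{2/15}/32)$.

For $t\ge T/2$ we have $t-1\ge1/(\alpha\lambda)$, and so $\mathbb Eu_t^2\ge\alpha\sigma^2/(4\lambda)$. For these $t$,

$$\mathbb E|\nabla f(x_t)|^2\ge\tfrac12\lambda\alpha\sigma^2-o(1/T)\ge\tfrac1C\sqrt{\log T/T}.\qquad∎$$

## C. Proof of Theorem 2

Fix an iteration, and first condition on the past and on all local gradients. For $k=(m,d)$, let $u_k=g^m_{t,[d]}/M$. Define

$$v=\sum_k\frac{Z_k}{p_k}u_k,\qquad \bar g=\sum_ku_k,\qquad r=\frac1{p_{min}}\sum_k|u_k|\ge|v|.$$

Let $G=\nabla f(x_t)$, $G'=\nabla f(x_t-\alpha v)$, $b=G-\mathbb EG'$ and $V=\mathbb E|G'-\mathbb EG'|^2$.

**Change in the objective.** Lemma 1(d) gives

$$f(x_{t+1})-f(x_t)\le-\tfrac\alpha2\langle G+G',v\rangle+\kappa\alpha^2r^2.$$

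Flipping $Z_k$ moves $x_{t+1}$ only in the block containing $u_k$. By layerwise smoothness, it changes $\langle G',u_k\rangle$ by at most $S\alpha|u_k|^2/p_k$. Hence

$$|\mathbb E\langle G',v-\bar g\rangle|\le\sum_k\big|\mathbb E[(Z_k/p_k-1)\langle G',u_k\rangle]\big|\le S\alpha r^2,$$

and therefore

$$\mathbb Ef(x_{t+1})-f(x_t)\le-\alpha\langle G,\bar g\rangle+\tfrac\alpha2\langle b,\bar g\rangle+2\kappa\alpha^2r^2. \tag{4}$$

**Variance of the next gradient.** Let $a_k=\Omega(-\alpha u_k/p_k)$, with base point $x_t$. By Lemma 1(c), $G'$ is within $\rho=MD\kappa\alpha r$ of $G+\sum_kZ_ka_k$. By independence and the triangle inequality,

$$\Big(\sum_kp_k(1-p_k)|a_k|^2\Big)^{1/2}\le\sqrt V+\rho.$$

Since $\sum_kp_k/(1-p_k)\le A$, Cauchy–Schwarz gives $|b|\le|\sum_kp_ka_k|+\rho\le\sqrt A(\sqrt V+2\rho)$. Thus

$$V\ge\frac{|b|^2}{2A}-4\rho^2. \tag{5}$$

**Change in the potential.** Let $\Phi=f-\frac\alpha4|\nabla f|^2$. Combining (4), (5) and $\mathbb E|G'|^2=|G-b|^2+V$, we get

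$$\begin{aligned}\frac{\mathbb E\Phi(x_{t+1})-\Phi(x_t)}\alpha&\le-\langle G,\bar g\rangle+\tfrac12\langle b,G+\bar g\rangle-\tfrac14\big(1+\tfrac1{2A}\big)|b|^2+\rho^2+2\kappa\alpha r^2\\&\le\tfrac14|\bar g-G|^2-\frac{|G+\bar g|^2}{4(2A+1)}+3\kappa\alpha r^2.\end{aligned}$$

The second line maximizes over $b$ and uses $M^2D^2\kappa\alpha\le1$.

Now average over the local gradients. We have $\mathbb E|\bar g-G|^2\le\sigma^2$, $\mathbb E|G+\bar g|^2\ge4|G|^2$ and $\mathbb Er^2\le D(|G|^2+\sigma^2)/p_{min}^2$. By the bound on $\alpha$ and $D\le A$, the right side is at most

$$\frac{\sigma^2}4-\frac{|G|^2}{3A}+\frac{|G|^2+\sigma^2}{6A}\le-\frac{|G|^2}{6A}+\frac{\sigma^2}2.$$

Finally, $\Phi(x_1)\le f(x_1)$, and $\Phi\ge f^*$ by Lemma 1(a). Summing over $t$ proves the theorem. ∎

## D. Proof of Lemma 2

First suppose that all $c_i\in\{0,1\}$, so that $\mathsf O$ is an orthogonal projection. Let $A$ and $B$ be bounded, with one in its range and the other in its kernel. We claim that

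$$|\mathbb E\langle A,\Omega(B)\rangle|\le CD^2\kappa\|A\|\|B\|. \tag{6}$$

The claim is trivial if $A$ or $B$ vanishes. Otherwise, we rescale $A$ so that $\|A\|=\|B\|$. By Lemma 1(c), $\Omega(B)$ is within $D^{3/2}\kappa|B|$ of $\sum_e\Omega(B_{[e]})$. It therefore suffices to bound each $|\mathbb E\langle A_{[d]},\Omega(B_{[e]})\rangle|$ by $3S\|B\|^2$.

For $d=e$, this follows from layerwise smoothness. For $d\ne e$, let $a$ lie in block $d$ and $b$ in block $e$, and define

$$\varphi(a,b)=f(x+a+b)-f(x+a)-f(x+b)+f(x).$$

This function is $2S$-smooth in each argument separately and vanishes if either argument is zero. Expanding in $a$ gives

$$|\varphi(a,b)-\langle a,\Omega(b)\rangle|\le S|a|^2.$$

Consider the martingales $\mathbb E[A_{[d]}|\mathcal G_i]$ and $\mathbb E[B_{[e]}|\mathcal G_i]$. One of them starts at zero, and at each step at most one of them moves, according to the value of $c_i$. Expand $\varphi$ along these steps. The linear terms have mean zero, so

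$$|\mathbb E\varphi(A_{[d]},B_{[e]})|\le S(\|A\|^2+\|B\|^2).$$

The last two displays prove (6).

By duality, (6) shows that both $\mathsf O\Omega(X-\mathsf OX)$ and $\Omega(\mathsf OX)-\mathsf O\Omega(\mathsf OX)$ have norm at most $CD^2\kappa\|X\|$. Lemma 1(c) gives

$$\|\Omega(X)-\Omega(\mathsf OX)-\Omega(X-\mathsf OX)\|\le4\kappa\|X\|.$$

Applying $\mathsf O$ inside this norm proves the lemma for projections. A general transform is the difference of two such projections, and Lemma 1(c) completes the proof. ∎

## E. Proof of Theorem 3

After replacing $\delta$ by $1/\lceil1/\delta\rceil$, we may assume that $1/\delta$ is an integer. The letter $P$ denotes quantities that depend only on $D$ and $\delta$ and are at most $(2D/\delta)^C$. Its value may change between lines. We take $K$ large enough that $\kappa\alpha M\le1$, and we continue the run beyond time $T$ in any way that satisfies the assumptions.

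### E.1. A Window of Iterations

Fix a starting time $a\ge1$ and a length $N$ with $\tau:=N\alpha\le1/\kappa$. For $0\le t\le N$, let $\mathcal F_t$ contain all randomness before iteration $a+t$. Take $x_a$ as the base point of $\Omega$ and $q$. Write

$$G_t=\nabla f(x_{a+t}),\qquad\zeta_t=x_{a+t}-x_a=W_t-\alpha\sum_{u<t}G_u .$$

The noise $W$ is a martingale with $W_0=0$. Independence across machines gives $\|W_t\|^2\le t\alpha\theta$, where $\theta=\alpha DL^2/(Mp_{min})$. Set

$$U_t=\alpha\sum_{u<t}\|G_u\|^2,\qquad\mu=\theta+\kappa\tau U_N .$$

Since $\|\zeta_t\|^2\le2\tau\theta+2\tau U_N$, we have

$$\kappa\|W_t\|^2\le\mu,\qquad\kappa\|\zeta_t\|^2\le2\mu. \tag{7}$$

**Lemma 3.** *Let $\phi$ be either $q$ or $f(x_a+\cdot)$. Let $V$ be a bounded $(\mathcal F_t)$-martingale with $V_0=0$, let $Y$ be bounded and adapted, and let $X_t=V_t-\alpha\sum_{u<t}Y_u$. Suppose that $\kappa\|V_t\|^2\le P\mu$ and $\|\nabla\phi(X_t)-Y_t\|^2\le P\kappa\mu$ for all $t\le N$. Then $J_t=\alpha\sum_{u<t}\|Y_u\|^2$ satisfies*

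$$|\mathbb E\phi(X_t)-\mathbb E\phi(V_t)+J_t|\le\tfrac18J_t+P\mu .$$

*Proof.* As $u$ runs from $0$ to $t$, the point $X_u+V_t-V_u$ moves from $V_t$ to $X_t$ in steps $-\alpha Y_u$. Hence

$$\mathbb E\phi(X_t)-\mathbb E\phi(V_t)=-\alpha\sum_{u<t}\int_0^1\mathbb E\big\langle\mathbb E[\nabla\phi(X_u-\lambda\alpha Y_u+V_t-V_u)\mid\mathcal F_u],\,Y_u\big\rangle\,d\lambda .$$

We replace the conditional expectation by $Y_u$ in three steps.

1. By Lemma 1(b), applied conditionally, removing $V_t-V_u$ costs at most $\kappa\|V_t\|$ in norm.
2. By Lemma 1(e) with $j=\lfloor1/(16\kappa\alpha)\rfloor$, removing $\lambda\alpha Y_u$ costs at most $\frac1{16}\|Y_u\|+64\kappa\alpha L\sqrt D$. The square of the last term is at most $C\kappa\theta$, because $\kappa\alpha M\le1$.
3. Replacing $\nabla\phi(X_u)$ by $Y_u$ costs at most $\sqrt{P\kappa\mu}$.

The total error is at most

$$\alpha\sum_{u<t}\|Y_u\|\Big(\tfrac1{16}\|Y_u\|+\sqrt{P\kappa\mu}\Big)\le\tfrac18J_t+4P\kappa\tau\mu ,$$

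and $\kappa\tau\le1$. ∎

### E.2. Rebuilding the Noise from the Masks

Represent each mask $Z\sim\mathrm{Bernoulli}(p)$ as

$$Z=I\,\frac{1+\epsilon}2+(1-I)Z'.$$

Here $\epsilon$ is a uniform sign, $I\sim\mathrm{Bernoulli}(2p\delta)$ and $Z'\sim\mathrm{Bernoulli}\big(\frac{p(1-\delta)}{1-2p\delta}\big)$. Given the past, these variables are independent of each other and of the current gradients. The probabilities are valid because $p\le1-\delta$, and the law of the run is unchanged. We include these variables in $(\mathcal F_t)$.

We use two refinements of $(\mathcal F_t)$. Both start at $\mathcal F_0$ and process the iterations in order, and the machines in order within each iteration. For one machine with gradient $g$:

- The first reveals $g$, and then $(I_1,Z_1'),\epsilon_1,\dots,(I_D,Z_D'),\epsilon_D$, one step at a time.
- The second reveals $(\epsilon_1,\dots,\epsilon_D)$, then $g$, and then all $(I_d,Z_d')$.

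Define the following transforms.

| Transform | Filtration | Multipliers |
|---|---|---|
| $\Pi$ | first | $0$ at the $g$-steps, $1$ elsewhere |
| $\Pi_d$ | first | $1$ at the $\epsilon_d$-steps, $0$ elsewhere |
| $\Gamma_d$ | second | $\epsilon_d$ at the $g$-steps, $0$ elsewhere |

Let $\mathsf R=\Pi+\delta^{-1}\sum_d\Gamma_d\Pi_d$. Both $\Pi$ and $\mathsf R$ annihilate $\mathcal F_0$-measurable variables and commute with each $\mathbb E[\cdot|\mathcal F_t]$. Since $\Pi_d=\Pi_d\Pi$,

$$\|\mathsf RX\|\le P\|\Pi X\|. \tag{8}$$

We next show that

$$\mathsf RW_t=W_t,\qquad \mathbb Eq(\Pi W_t)\le\mu. \tag{9}$$

Up to the factor $-\alpha/M$, one machine in one iteration contributes $Q(g)-\hat g$ to $W$, where $\hat g$ is the conditional mean of $g$. By conditional independence, this term has martingale increments only at that machine's own steps.

In the first filtration, its increment at the $g$-step is $g-\hat g$. Every other increment lies in a single block, and the increment at the $\epsilon_d$-step is $I_d\epsilon_dg_{[d]}/(2p_d)$. In the second filtration, this last variable has $g$-step increment $\delta\epsilon_d(g-\hat g)_{[d]}$.

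Thus $\Pi$ returns $Q(g)-g$, and $\delta^{-1}\sum_d\Gamma_d\Pi_d$ returns $g-\hat g$. This proves the first part of (9). Moreover, $\Pi W_t$ is a sum of martingale increments that each lie in one block. Expanding $q$ along them gives $\mathbb Eq(\Pi W_t)\le\frac S2\|\Pi W_t\|^2\le\mu$, which is the second part.

Finally, $\mathsf R$ is a sum of $1+D/\delta$ operators, each a product of at most two transforms. Let $\mathsf O\in\{\Pi,\mathsf R\}$. Since $\mathsf OG_t=\mathsf O\Omega(\zeta_t)$, Lemma 2 and Lemma 1(c) give

$$\|\Omega(\mathsf O\zeta_t)-\mathsf OG_t\|\le P\kappa\|\zeta_t\|.$$

By (7), Lemma 3 therefore applies to $\phi=q$ and $(X,Y,V)=(\mathsf O\zeta,\mathsf OG,\mathsf OW)$. Lemma 1(d) also gives

$$|\mathbb Eq(\mathsf O\zeta_t)|\le\tfrac12\|\mathsf O\zeta_t\|\,\|\mathsf OG_t\|+P\mu. \tag{10}$$

### E.3. Descent over a Window

**The part of the gradient due to the masks.** Let $y_t=\|\Pi G_t\|^2$ and $H_t=\alpha\sum_{u<t}y_u\le U_t$. By Cauchy–Schwarz,

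$$\|\Pi\zeta_t\|\le\sqrt{t\alpha}\,(\sqrt\theta+\sqrt{H_t}). \tag{11}$$

Apply Lemma 3 with $\mathsf O=\Pi$, and then use (9), (10) and (11):

$$\tfrac78H_t\le\tfrac12\sqrt{t\alpha y_t}\,(\sqrt\theta+\sqrt{H_t})+P\mu\le\tfrac3{16}t\alpha y_t+\tfrac12H_t+P\mu .$$

Hence $H_t\le\frac12t\alpha y_t+P_0\mu$ for all $t\le N$, with a fixed $P_0\le P$. Since $H_{t+1}-H_t=\alpha y_t$, this says that

$$H_{t+1}-P_0\mu\ge\frac{t+2}t\,(H_t-P_0\mu),\qquad1\le t<N.$$

So $(H_t-P_0\mu)/(t(t+1))$ is nondecreasing, and

$$H_t\le P_0\mu+2(t/N)^2U_N. \tag{12}$$

**The loss due to the full noise.** Apply Lemma 3 with $\mathsf O=\mathsf R$. By (9), its driving martingale is $W$ itself. Using (8), (10) and (11), we obtain

$$\mathbb Eq(W_t)\le\mathbb Eq(\mathsf R\zeta_t)+PH_t+P\mu\le P(H_t+t\alpha y_t+\mu). \tag{13}$$

**The actual run.** Apply Lemma 3 to $\phi=f(x_a+\cdot)$ and $(X,Y,V)=(\zeta,G,W)$. Since $\mathbb Ef(x_a+W_t)=\mathbb Ef(x_a)+\mathbb Eq(W_t)$,

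$$\mathbb Ef(x_{a+t})-\mathbb Ef(x_a)\le-\tfrac78U_t+\mathbb Eq(W_t)+P\mu .$$

For $2k\le N$, average this over $k\le t<2k$. The average of $t\alpha y_t$ is at most $2H_{2k}$, so (12) and (13) give

$$\frac1k\sum_{t=k}^{2k-1}\mathbb Ef(x_{a+t})-\mathbb Ef(x_a)\le-\tfrac78U_k+P_1\Big[\theta+\Big(\frac{k^2}{N^2}+\kappa\tau\Big)U_N\Big]. \tag{14}$$

Here $1\le P_1\le P$ depends only on $D$ and $\delta$.

### E.4. Summing over Windows

Choose

$$\Lambda=\lceil8P_1\rceil+D,\qquad k=\Big\lfloor\frac1{\Lambda^3\kappa\alpha}\Big\rfloor,\qquad N=\Lambda k.$$

For $K\ge C\Lambda^3$, we have $k\ge1$, $k\alpha\ge1/(2\Lambda^3\kappa)$ and $\kappa\tau\le\Lambda^{-2}$. In particular, $\tau D\le1/S$. If $T<k$, then $\mathcal E_T\le DL^2\le L^2/(S\alpha T)$ and we are done. So assume $T\ge k$.

Sum (14) over $a=1,\dots,T$. Since $|\nabla f|^2\le DL^2$,

$$\sum_aU_k\ge k\alpha(T\mathcal E_T-kDL^2),\qquad\sum_aU_N\le N\alpha(T\mathcal E_T+NDL^2).$$

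The coefficient of $U_N$ in (14) is at most $2P_1/\Lambda^2\le1/(4\Lambda)$. The right sides therefore sum to at most

$$-\tfrac58k\alpha T\mathcal E_T+2k\tau DL^2+P_1T\theta .$$

The left sides telescope to at least $-\sum_{i\le2k}(\mathbb Ef(x_i)-f^*)$. For $i\le2k$, Lemma 1(a) gives

$$\mathbb Ef(x_i)-f^*\le2\Delta+S\|x_i-x_1\|^2\le2(\Delta+\tau DL^2+\theta).$$

Combining these bounds and dividing by $k$,

$$\tfrac58\alpha T\mathcal E_T\le4\Delta+6\tau DL^2+4\theta+P_1T\theta/k .$$

Using $\tau D\le1/S$, $T\ge k$ and $1/(k\alpha)\le2\Lambda^3\kappa$, we conclude that

$$\mathcal E_T\le\frac{C(\Delta+L^2/S)}{\alpha T}+CP_1\Lambda^3\kappa\,\frac{\alpha DL^2}{Mp_{min}} .$$

This is the claimed bound with $K=CDP_1\Lambda^3$. Balancing its two terms gives the second statement. ∎
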